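# EXACT MINIMAX REGRET RATES FOR REINFORCEMENT LEARNING UNDER HEAVY-TAILED DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, the minimax regret of episodic reinforcement learning in a stable system with heavy-tailed transitions and an unbounded state space. Suppose that the state increments have a bounded moment of order $r\in(1,2)$ and the optimal Bellman targets have a bounded central moment of order $p\in(1,2)$. The existing guarantee for $T$ steps is $\widetilde O(T^{1-(p-1)(r-1)/(pr)})$. With an unknown kernel and a known cost, we show that the minimax regret has order $T^{1/r}(\log T)^{1-1/r}$ when $p\le r$, and order $T^{1/(2r)+1/(2p)}$ when $p>r$. The logarithm in the first rate is necessary, and the second rate contains none. Both rates are attained by a clipped Q-learning algorithm with a state-dependent exploration budget. The first upper bound also holds, for every $p$, when costs are only observed, and it already lowers the existing exponent for all parameter values.

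## 1 INTRODUCTION

A reinforcement learning (RL) agent that controls a queue or a storage system must act at workload levels it has rarely seen. With heavy-tailed arrivals, one burst can produce an extreme Bellman target and then keep the system in unfamiliar states for a long time. Both effects contribute to regret.

Anonymous (2027) formulated this problem and analyzed a median-of-means algorithm. With $p=1+\epsilon$ and $r=1+\gamma$, their main theorem reads

$$\mathrm{Regret}(K)\le\widetilde O\Big(T^{1-\frac{(p-1)(r-1)}{pr}}\Big),\qquad T=KH. \tag{1}$$

They give no lower bound. Their exponent exceeds $3/4$ throughout $p,r\in(1,2)$, even when the variances are nearly finite.

This paper finds the optimal dependence on $T$ under the same moment and stability conditions. It makes three contributions.

- We give an algorithm with regret $O(T^{1/r}(\log T)^{1-1/r})$ for $p\le r$ and $O(T^{1/(2r)+1/(2p)})$ for $p>r$. The second rate is the geometric mean of the heavy-tailed bandit rates for the two moment orders.
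- We prove lower bounds that match both rates up to constants.
- We also find the rates when the increments obey a uniform polynomial tail bound of index $\alpha<2$. They are $T^{1/\alpha}\log T$ for $p<\alpha$ and $T^{1/(2\alpha)+1/(2p)}$ for $p>\alpha$.

## 2 RELATED WORK

The closest work is Anonymous (2027). We take from it the model, the comparison with fixed reference targets, the approximation of optimal values by multiples of the state cost, and the division into in-region and out-of-region terms.

For bandits with a bounded $p$-th moment, the minimax order is $T^{1/p}$ (Bubeck et al., 2013; Wei & Srivastava, 2020). The same exponent is attainable for heavy-tailed rewards in finite or linear MDPs (Zhuang & Sui, 2021; Huang et al., 2023; Chen et al., 2026). Those bounds grow with the number of states or the dimension, and we show that $T^{1/p}$ is unattainable here when $p\ge r$. Anselmi et al. (2022) exploit the rarity of large states in birth-and-death processes. Lu & Chen (2026) assign less precision to remote states and obtain sample complexities that are tight up to logarithms, assuming a simulator, bounded rewards and geometric drift. Our setting has a single trajectory, unbounded costs and polynomial drift.

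Several of our tools have earlier origins. The confidence schedule follows MOSS (Audibert & Bubeck, 2009) and its clipped version (Wei & Srivastava, 2020). Zamir et al. (2026) remove logarithms in finite MDPs by bounding the cost of failures of optimism, as we also do. Stagewise updates come from Zhang et al. (2020), and the propagation of errors across steps from Jin et al. (2018). Our visit bound is a controlled, nonasymptotic form of the single-big-jump principle for cycle maxima (Asmussen, 1998). The lower bounds combine Assouad's hypercube method with the rare-jump distributions of Bubeck et al. (2013).

## 3 PROBLEM FORMULATION

The MDP has a countably infinite state space $\mathcal X\subset\mathbb R$, actions $\mathcal A=\{0,\dots,\bar a\}$ with $\bar a\ge1$, a fixed horizon $H\ge2$, and an unknown kernel $P$. The cost $c(x,a)=g(x)+f(a)$ is known unless we say otherwise. There are $K$ episodes without resets, so $x_1^{k+1}=x_{H+1}^k$. We write $x_t=x_h^k$ for $t=(k-1)H+h$, and $\mathcal F_t$ for the history through $x_t$.

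Let $V_h^\star,Q_h^\star$ be the optimal cost-to-go functions, with $V_{H+1}^\star=0$, and put $A_h^\star=Q_h^\star-V_h^\star\ge0$. If $\pi^k$ is the policy in episode $k$, telescoping the Bellman equations gives

$$\mathrm{Regret}(K):=\mathbb E\sum_{k}\big(V_1^{\pi^k}-V_1^\star\big)(x_1^k)=\mathbb E\sum_{k,h}A_h^\star(x_h^k,a_h^k). \tag{2}$$

Under $\mathbb P_{x,a}$ and $\mathbb E_{x,a}$, let $X'\sim P(\cdot\mid x,a)$ and $\Delta=X'-x$. For $r,p\in(1,2)$, the conditions behind (1) are as follows.

- **(A1)** $|\mathcal X\cap[-u,u]|\le C_{\mathcal X}(1+u)$ for $u>0$.
- **(A2)** $g$ is nonnegative, nondecreasing and $L_g$-Lipschitz, and $0\le f\le F$.
- **(A3)** $\mathbb E_{x,a}|\Delta|^r\le M$.
- **(A4)** $\mathbb E_{x,a}|V_{h+1}^\star(X')-\mathbb E_{x,a}V_{h+1}^\star(X')|^p\le M'$ for every $h$.
- **(A5)** $\mathbb E_{x,a}|X'|^r-|x|^r\le B_W-\kappa|x|^{r-1}$ with $\kappa>0$, and $\mathbb E|x_1|^r\le M_0$.

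To obtain a class that does not depend on the learner, we impose these conditions on all $(x,a)$. Like the earlier analysis, our upper bounds use (A5) only along the learning trajectory.

Throughout, $C$ denotes a constant that may depend on $H$, $|\mathcal A|$, the exponents and the constants above, but not on $T$. We write $\langle x\rangle=1+|x|$. We extend $g$ to $\mathbb R$ by linear interpolation, keeping it constant beyond an extreme state.

**Relevant examples.** Our hard instances are queues on $\{0,1,\dots\}$ that lose at most one unit per step and occasionally receive a large batch. The action affects the probability of a batch.

## 4 CHALLENGES IN OBTAINING EXACT RATES

The first difficulty is that states are visited at very different frequencies. A single truncation radius charges all states within it equally, which loses a power of $T$. The accuracy of learning must instead vary with the state.

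The second difficulty arises when $p>r$. The system can visit about $T^{1/r}$ distinct states, so paying even a constant to explore each one is too expensive. Monotonicity of $g$ resolves this. Condition (A4) limits how often $g$ reaches a high value, and below that value $g$ can be steep in only a few places. The learner should explore little where $g$ is nearly flat.

Finally, a union bound over all estimates costs a logarithm. We must allow optimism to fail and pay for the failures in expectation. Because episodes are not reset, these failures are correlated with the later visits to each state.

## 5 CLIPPED BELLMAN ESTIMATION

### 5.1 LOCALLY SCALED ESTIMATOR

In the algorithm and all upper-bound arguments, we replace $p$ by $\max\{p,r\}$. Appendix A derives, for all $u>0$ and some constants $b,\delta>0$,

$$\mathbb P_{x,a}(|\Delta|>u)\le Cu^{-r},\qquad \mathbb P_{x,a}(|g(X')-g(x)|>u)\le Cu^{-p}, \tag{3}$$

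$$\mathbb E_{x,a}|X'|\le|x|-\delta\quad\text{if }|x|>b. \tag{4}$$

For $x\in\mathbb R$ and $z>0$, set $d_x(z)=0$ if $p=r$. If $p>r$, set

$$d_x(z)=\min\big\{|x|,\ \inf\{u\ge0:g(x+u)-g(x-u)\ge z\}\big\},$$

with $\inf\emptyset=\infty$. A move shorter than $d_x(z)$ cannot change $g$ by more than $z$. Define

$$\Gamma_x(z)=\min\{z^{-p},(1+d_x(z))^{-r}\},$$

$$w(x)=\int_0^\infty\Gamma_x(z)\,dz,\qquad \sigma_x(B)=\int_0^\infty\min\{z/B,1\}\,\Gamma_x(z)\,dz.$$

Here $w(x)$ measures the uncertainty before any learning, and $\sigma_x(B)$ measures the accuracy obtainable with clipping level $B$.

Each state has an exploration budget and a target accuracy,

$$\Lambda(x)=\Lambda_0\min\big\{(U/\langle x\rangle)^{r/p},(U/\langle x\rangle)^s\big\},\qquad e(x)=\sigma_x(\Lambda(x)).$$

The parameters $\Lambda_0,U\ge1$ and $s\in(1,r)$, and a further parameter $q\ge1$, are chosen in Section 6.

Samples at $x$ are grouped into stages indexed by integers $i$. Stage $i$ has clipping level, length and bonus

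$$B_i=2^{\min\{i,0\}}\Lambda(x),\qquad n_i=\Big\lceil\frac{(1+|i|)B_i}{\sigma_x(B_i)}\Big\rceil,\qquad \beta_i=(3C_1+q)\sigma_x(B_i), \tag{5}$$

with $C_1$ from Lemma 1. The first stage is the largest $i_0\le0$ with $n_{i_0}=1$. It exists because $\sigma_x(B_i)\ge e(x)>0$.

Put $\ell_h(x)=(H-h)\min_a c(x,a)$, and let $\mathrm{clip}_B$ be the projection onto $[-B,B]$. Given next-state values $Y_1,\dots,Y_{n_i}$ at step $h$, the stage estimate is

$$\hat\mu_i=\ell_h(x)+\frac1{n_i}\sum_{l=1}^{n_i}\mathrm{clip}_{B_i}\big(Y_l-\ell_h(x)\big). \tag{6}$$

### 5.2 ERROR BOUND UNDER HEAVY-TAILED DYNAMICS

**Lemma 1 (Clipped Estimation Error Bound).** *There are constants $C_0,C_1$, computable from $H,r,p$ and the constants in (3), with the following properties. First,*

$$Q_h^\star(x,a)\in\mathcal I_h(x,a):=c(x,a)+\ell_h(x)+[-C_0w(x),C_0w(x)].$$

*Second, let $V$ be deterministic with $|V-V_{h+1}^\star|\le2C_0w$. Compute (6) from values $V(X_l')$, where the $X_l'$ are independent draws from $P(\cdot\mid x,a)$. Then the excess errors $\xi_i(V)=(|\hat\mu_i-\mathbb E_{x,a}V(X')|-\beta_i)_+$ satisfy*

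$$\Big\|\sup_{i\ge i_0}\xi_i(V)\Big\|_{L^q}\le Ce(x).$$

*Proof sketch.* Both the clipping bias and the clipped second moment are controlled by $\sigma_x(B_i)$. The factor $1+|i|$ in (5) makes the excess errors summable over stages. See Appendix A.

## 6 CLIPPED REINFORCEMENT LEARNING ALGORITHM

Initialize $Q_h(x,a)$ at the left endpoint of $\mathcal I_h(x,a)$. Let $V_h=\min_aQ_h(\cdot,a)$ and $V_{H+1}=0$, and act greedily. When $(h,x,a)$ completes stage $i$, set

$$Q_h(x,a)\leftarrow\mathrm{Proj}_{\mathcal I_h(x,a)}\big(c(x,a)+\hat\mu_i-\beta_i\big). \tag{7}$$

Each sample in $\hat\mu_i$ uses the function $V_{h+1}$ in force when it was collected. Appendix B gives the pseudocode.

If $p=r$, choose

$$\Lambda_0=1,\qquad U=(T/\log T)^{1/r},\qquad s=(1+r)/2,\qquad q=1. \tag{8}$$

If $p>r$, put $\vartheta=p(1-1/r)\in(0,1)$. Since $u(1-u)$ decreases on $[1/2,1]$, we have $\vartheta/r<1-1/p$. We can therefore fix $s\in(1,r)$ with $\chi:=1-1/p-s\vartheta/r>0$. Choose

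$$\Lambda_0=T^{1/(2p)},\qquad U=T^{1/(2r)},\qquad q=2+1/\chi. \tag{9}$$

## 7 REGRET ANALYSIS UNDER HEAVY-TAILED DYNAMICS

### 7.1 FINAL REGRET BOUNDS

**Theorem 1 (Minimax Regret under Moment Conditions).** *Fix $r,p\in(1,2)$ and define*

$$\mathcal R(T)=\begin{cases}T^{1/r}(\log T)^{1-1/r},&p\le r,\\[2pt] T^{\frac1{2r}+\frac1{2p}},&p>r.\end{cases}$$

*(i) Under (A1)–(A5), Algorithm 1 has $\mathrm{Regret}(K)\le C\mathcal R(T)$.*

*(ii) The constants in (A1)–(A5) can be fixed, independently of $T$, so that for all sufficiently large $K$ every algorithm has $\mathrm{Regret}(K)\ge C^{-1}\mathcal R(T)$ on some MDP in the class.*

*(iii) If $c(x,a)$ is revealed only when $(x,a)$ is played, a variant of Algorithm 1 has regret at most $CT^{1/r}(\log T)^{1-1/r}$ under (A1)–(A5), for every $p$.*

Since $1/r<1-(p-1)(r-1)/(pr)$, both upper bounds improve (1) by a power of $T$.

The model of Anonymous (2027) also stipulates that

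$$c_1u^{-\alpha}\le\mathbb P_{x,a}(|\Delta|>u)\le c_2u^{-\alpha} \tag{10}$$

for sufficiently large $u$. The instances in part (ii) satisfy this for any prescribed $\alpha\in(r,2]$, beyond a threshold that depends on the instance. A uniform threshold gives a smaller class, whose rates are as follows.

**Theorem 2 (Minimax Regret under Uniform Polynomial Tails).** *Let $\alpha\in(r,2)$ and $p\ne\alpha$. Replace (A3) by the requirement that (10) hold for all $u\ge1$ and all $(x,a)$. With the tuning in Appendix F, parts (i) and (ii) of Theorem 1 hold with*

$$\mathcal R(T)=\begin{cases}T^{1/\alpha}\log T,&p<\alpha,\\[2pt] T^{\frac1{2\alpha}+\frac1{2p}},&p>\alpha.\end{cases}$$

*The upper bound uses only the right inequality in (10).*

*Proof sketch.* Lemma 2 bounds regret by the total budget plus a local error at each visit. Lemmas 3–5 sum these errors, and Lemma 6 supplies the gain from monotonicity. The lower bounds follow from Lemma 7. Appendices F and G complete the proofs.

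### 7.2 ADAPTIVE BELLMAN ESTIMATION ANALYSIS

**Lemma 2 (Adaptive Error Decomposition).** *There are $\mathcal F_t$-measurable variables $\phi_t(x)$, nondecreasing in $t$, such that $0\le\phi_t(x)\le Cw(x)$, $\|\phi_T(x)\|_{L^q}\le Ce(x)$, and*

$$\mathrm{Regret}(K)\le C\sum_{x\in\mathcal X}\Lambda(x)+C\,\mathbb E\sum_{t=1}^T\phi_t(x_t).$$

*Proof sketch.* All estimates at step $h+1$ lie below one random function that is independent of the samples at step $h$. Applying Lemma 1 to that function controls overestimation. Underestimation propagates backward with a factor of at most four per step. See Appendix C.

### 7.3 IN-REGION REGRET BOUND

Condition (A1) allows many states in a short interval, so we group states into cells $I_j=[j,j+1)$, $j\in\mathbb Z$. Put

$$m_j=|\mathcal X\cap I_j|,\qquad \rho(j)=\max\{\langle j\rangle^r,\langle g(j)-g(0)\rangle^p\}.$$

**Lemma 3 (Conditional Visit Bound).** *There are deterministic numbers $0<\nu_j\le1/\rho(j)$ with the following property. Let $\tau$ be any stopping time, and let $\tau'$ be the first $t\ge\tau$ with $|x_t|\le b$. Counting only times $t\le T$,*

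$$\mathbb E\big[\#\{t\in[\tau,\tau'):x_t\in I_j\}\mid\mathcal F_\tau\big]\le C, \tag{11}$$

$$\mathbb E\big[\#\{t\ge\tau':x_t\in I_j\}\mid\mathcal F_\tau\big]\le CT\nu_j. \tag{12}$$

*Under (A3), these numbers also satisfy*

$$\sum_jm_j\nu_j\langle j\rangle^{r-1}\le C. \tag{13}$$

Call a cell *in-region* if $T\nu_j\ge1$. Split $\mathbb E\sum_t\phi_t(x_t)=\mathcal E_{\rm in}+\mathcal E_{\rm out}$ according to the cell containing $x_t$, and define

$$\mathcal S=T\sum_j\nu_j\,m_j^{1/q}e(j).$$

**Lemma 4 (In-Region Bound).** $\mathcal E_{\rm in}\le C\mathcal S$.

*Proof sketch.* An excursion reaches a remote cell through one large jump or several unlikely climbs, and then spends bounded expected time there. This gives Lemma 3. Applying it when the local error first exceeds a given level handles the correlation between errors and visits. See Appendix D.

### 7.4 OUT-OF-REGION REGRET BOUND

**Lemma 5 (Out-of-Region Bound).** $\mathcal E_{\rm out}\le C\big(1+\sum_{x\in\mathcal X}\Lambda(x)+\mathcal S\big)$.

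*Proof sketch.* Each of these cells has a bounded expected number of visits, and a visit costs at most $Cw\le C(\Lambda+e)$. See Appendix E.

### 7.5 COMBINING THE BOUNDS

Lemmas 2, 4 and 5 give

$$\mathrm{Regret}(K)\le C\Big(1+\sum_{x\in\mathcal X}\Lambda(x)+\mathcal S\Big). \tag{14}$$

For $p=r$, the right side is controlled by (13). For $p>r$, we need one more estimate.

**Lemma 6 (Average Local Accuracy).** *If $p>r$, then for all $R\ge1$ and $B>0$,*

$$\sum_{j:\rho(j)\le R}\sigma_j(B)\le CR^{1/p}B^{-\vartheta}.$$

*Proof sketch.* Across these cells $g$ increases by only $O(R^{1/p})$, so few cells lie near a substantial increase. See Appendix F.

### 7.6 MATCHING LOWER BOUNDS

**Lemma 7 (Queue Lower Bound).** *Let $\mathcal X=\{0,1,\dots\}$, $f=0$ and $x_1=0$. Put $c_0=(16\sum_{u\ge1}u^{-r})^{-1}$. Let $\omega$ be nonincreasing on the positive integers, vanish beyond an integer $U$, and satisfy $\omega(u)\le c_0u^{-r}$. For $1\le x\le U$, define*

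$$N_x=\Big\lfloor\tfrac12\lfloor T/16\rfloor\,\omega(x)\Big\rfloor,\qquad D_x=\lceil N_x^{1/r}\rceil,$$

*and suppose $N_x\ge\max\{8,H\}$. For every algorithm, one of the kernels constructed in Appendix G gives*

$$\mathrm{Regret}(K)\ge\frac{2^{-H}}{64H}\sum_{x=1}^U\big(g(x+D_x)-g(x)\big).$$

*Proof sketch.* At state $x$, one action risks a jump of size $D_x$ that is too rare to detect reliably in $N_x$ visits. Batches arriving at state $0$ force that many visits. See Appendix G.

## 8 NUMERICAL COMPARISON

The table evaluates the exponents of $T$. We report no simulations.

| $(r,p)$ | Exponent in (1) | Minimax exponent |
|---|---|---|
| $(1.5,\,1.25)$ | 0.933 | 0.667 |
| $(1.5,\,1.5)$ | 0.889 | 0.667 |
| $(1.2,\,1.8)$ | 0.926 | 0.694 |
| $r\to1,\ p\to2$ | 1 | 0.75 |
| $r\to2,\ p\to2$ | 0.75 | 0.5 |

The experiment of Anonymous (2027) uses $\alpha=1.5$ and $p=1.25$. For these values, (1) has exponent at least $14/15$, while Theorem 2 gives $T^{2/3}\log T$.

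## 9 CONCLUSION

The minimax regret under heavy-tailed dynamics has two regimes. When $p\le r$, the increments alone determine the rate, including a necessary logarithmic factor. When $p>r$, the exponent is the average of $1/r$ and $1/p$.

Our constants can grow exponentially in $H$, and the algorithm uses $T$ and the moment parameters. For $p>r$, we do not know whether the optimal rate remains attainable when $g$ is unknown. Theorem 2 leaves out the boundary cases $p=\alpha$ and $\alpha=2$.

## REFERENCES

Anonymous. Robust reinforcement learning under heavy-tailed dynamics. Under review, ICLR 2027.

J. Anselmi, B. Gaujal, and L.-S. Rebuffi. Reinforcement learning in a birth and death process: Breaking the dependence on the state space. *NeurIPS*, 2022.

S. Asmussen. Subexponential asymptotics for stochastic processes: Extremal behavior, stationary distributions and first passage probabilities. *Annals of Applied Probability*, 8(2):354–374, 1998.

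J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.

J. Huang, H. Zhong, L. Wang, and L. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds. *NeurIPS*, 2023.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

C. Lu and Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

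L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493, 2020.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*, 2021.

## A PROOF OF THE CLIPPED ESTIMATION ERROR BOUND

**Tails and drift.** Markov's inequality and (A3) give the first bound in (3). If $p=r$, the second follows from (A2). If $p>r$, apply (A4) at $h=H-1$, where $V_H^\star=g+\min f$. Since $|\mathbb E_{x,a}g(X')-g(x)|\le L_g\mathbb E_{x,a}|\Delta|\le C$, we get $\mathbb E_{x,a}|g(X')-g(x)|^p\le C$, which suffices.

Convexity gives $|X'|^r-|x|^r\ge r|x|^{r-1}(|X'|-|x|)$. Hence (A5) implies (4) with $b=1+(2B_W/\kappa)^{1/(r-1)}$ and $\delta=\kappa/(2r)$.

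**Properties of the local scales.** The definitions and $\Gamma_x(z)\le\min\{1,z^{-p}\}$, with $1<p<2$, give

$$\begin{gathered}\sigma_x(2B)\le\sigma_x(B)\le2\sigma_x(2B),\qquad \sigma_x(B)\le CB^{1-p},\\ \sigma_x(B)\le w(x)\le B+\sigma_x(B),\qquad w(x)\le C.\end{gathered} \tag{15}$$

By monotonicity, $|g(X')-g(x)|>z$ forces $|\Delta|\ge d_x(z)$. Thus (3) yields

$$\mathbb P_{x,a}(|g(X')-g(x)|>z)\le C\Gamma_x(z). \tag{16}$$

Monotonicity also makes $d_x(z)$ a 1-Lipschitz function of $x$, because $[x-u,x+u]$ lies in the interval of radius $u+|x-y|$ about $y$. Both exponents in $\Lambda$ are at most $s$, so

$$\Lambda(x)/\Lambda(y)\le(1+|y-x|/\langle x\rangle)^s. \tag{17}$$

In particular, $\Gamma_y\le2^r\Gamma_x$ and $e(y)\le Ce(x)$ whenever $|y-x|\le1$.

Fix $x,z$ and put $D=1+d_x(z)\le\langle x\rangle$. If $|\Delta|\le D/2$, then $\Gamma_{X'}(z)\le2^r\Gamma_x(z)$. In all cases, $\Gamma_{X'}(z)\le\min\{1,z^{-p}\}\le D^r\Gamma_x(z)$. Since $s<r$, integrating (3) gives $\mathbb E_{x,a}[|\Delta|^s;|\Delta|>D/2]\le CD^{s-r}$. Consequently,

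$$\mathbb E_{x,a}\Big[\Gamma_{X'}(z)\Big(1+\frac{|\Delta|}{\langle x\rangle}\Big)^s\Big]\le\Gamma_x(z)\Big(C+D^r\,\mathbb E_{x,a}\Big[\Big(\frac{3|\Delta|}D\Big)^s;|\Delta|>\frac D2\Big]\Big)\le C\Gamma_x(z).$$

Integrating in $z$, and using (17) for the last inequality, we obtain

$$\mathbb E_{x,a}w(X')\le Cw(x),\qquad \mathbb E_{x,a}\sigma_{X'}(B)\le C\sigma_x(B),\qquad \mathbb E_{x,a}e(X')\le Ce(x). \tag{18}$$

**Value bounds.** We show by backward induction that

$$|\mathbb E_{x,a}V_{h+1}^\star(X')-\ell_h(x)|\le Cw(x).$$

The left side vanishes for $h=H$. If the bound holds at $h\ge2$, minimizing over actions gives $|V_h^\star-\ell_{h-1}|\le Cw$. Hence

$$|V_h^\star(X')-\ell_{h-1}(x)|\le H|g(X')-g(x)|+Cw(X'). \tag{19}$$

Taking expectations with (16) and (18) proves the bound at $h-1$. Let $C_0$ be the largest of the resulting constants.

**Moments of the centered target.** Define $\psi_B(u)=\int_0^{|u|}\min\{z/B,1\}\,dz$. It increases with $|u|$ and satisfies $\psi_B(\lambda u)\le\lambda^2\psi_B(u)$ for $\lambda\ge1$. Among functions with values in $[0,1]$ and integral $w(y)$, the indicator of $[0,w(y)]$ minimizes the integral against a nondecreasing weight. Therefore

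$$\psi_B(w(y))\le\sigma_y(B). \tag{20}$$

For $V$ as in the lemma, put $Z=V(X')-\ell_h(x)$. By (19), or directly if $h=H$, we have $|Z|\le H|g(X')-g(x)|+Cw(X')$. Equations (16), (18) and (20) now give a constant $C_1$ such that

$$\mathbb E_{x,a}\psi_B(Z)\le C_1\sigma_x(B)\quad\text{for all }B>0. \tag{21}$$

**Deviations.** Directly from the definition of $\psi_B$,

$$|Z-\mathrm{clip}_BZ|\le\psi_B(Z),\qquad (\mathrm{clip}_BZ)^2\le2B\psi_B(Z).$$

Since $\exp(v)\le1+v+v^2$ for $|v|\le1$, it follows that

$$\mathbb E\exp\big(\pm(\mathrm{clip}_BZ-\mathbb EZ)/B\big)\le\exp\big(3C_1\sigma_x(B)/B\big).$$

Chernoff's bound and (5) give, for $v>0$,

$$\mathbb P\big(\xi_i(V)>v\sigma_x(B_i)\big)\le2\exp\big(-(1+|i|)(q+v)\big)\le2\exp(-q|i|-v).$$

Thus $\|\xi_i(V)\|_{L^q}\le C\exp(-|i|)\sigma_x(B_i)\le C\exp(-|i|)2^{|i|}e(x)$. Summing over $i$ proves Lemma 1. ∎

## B CLIPPED REINFORCEMENT LEARNING ALGORITHM

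**Algorithm 1 (Clipped Q-learning with state-dependent budgets).** Entries are created when first needed.

1. Give each $(h,x,a)$ the initial value $\min\mathcal I_h(x,a)$, the stage index $i_0(x)$, and an empty buffer.
2. In episode $k$, hold the current estimates $Q^k,V^k$ fixed. At step $h$, play the smallest minimizer of $Q_h^k(x_h^k,\cdot)$.
3. After the episode, append $V_{h+1}^k(x_{h+1}^k)$ to the buffer of $(h,x_h^k,a_h^k)$ for each $h$.
4. If a buffer in stage $i$ now contains $n_i$ values, apply (7), empty the buffer, and increase $i$ by one. Return to step 2.

**Variant for observed costs.** Use $p=r$ and the tuning (8). Then $w$ is a constant larger than one, and the stage parameters do not depend on the cost. Replace $\ell_h(x)$ by $(H-h)c(x,0)$, and center every $\mathcal I_h(x,a)$ at $(H-h+1)c(x,0)$.

These deterministic quantities move by at most $HF\le HFw$. By (20), the interval property and (21) remain valid with larger $C_0,C_1$. Lemma 1 and all later proofs therefore apply.

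At a new state, the initial estimates are tied. Action $0$ is played first and reveals $c(x,0)$, so every update uses only observed costs. Theorem 1(iii) thus follows from the proof of part (i) for $p=r$.

## C PROOF OF THE ADAPTIVE ERROR DECOMPOSITION

For each $(h,x,a)$, generate an i.i.d. sequence from $P(\cdot\mid x,a)$, independently across tuples. Each visit reveals the next entry. Stage lengths are deterministic, so each stage uses a fixed block of this sequence. Write $\xi_i^{h,x,a}(V)$ for the excess error of Lemma 1 on that block. Projection guarantees $|Q_h^k-Q_h^\star|\le2C_0w$ at all times.

**Overestimation.** Fix an optimal action $a^\star$ for each $(h,x)$. Set $O_{H+1}=0$ and define backward

$$O_h(x)=\min\Big\{2C_0w(x),\ \sup_i\xi_i^{h,x,a^\star}(V_{h+1}^\star+O_{h+1})+\sum_yP(y\mid x,a^\star)O_{h+1}(y)\Big\}.$$

We claim that $V_h^k\le V_h^\star+O_h$ for all $k$. Suppose this holds at $h+1$. The initial estimate of $Q_h(x,a^\star)$ is at most $V_h^\star(x)$. At any update, (6) can only increase if its samples are replaced by the values of $V_{h+1}^\star+O_{h+1}$. The unprojected update therefore exceeds $V_h^\star(x)$ by at most the second entry of the minimum. Projection onto an interval containing $V_h^\star(x)=Q_h^\star(x,a^\star)$ preserves this bound and supplies the first entry. Since $V_h^k(x)\le Q_h^k(x,a^\star)$, the claim follows.

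The function $O_{h+1}$ depends only on sequences at steps greater than $h$. We may therefore condition on it when applying Lemma 1 at step $h$. Minkowski's inequality, (18) and backward induction give

$$\|O_h(x)\|_{L^q}\le Ce(x). \tag{22}$$

**The local errors.** For $t$ in episode $k$, define

$$\phi_t(x)=e(x)+\max_{h,\;k'\le k}\big(V_h^{k'}(x)-V_h^\star(x)\big)_++\max_{h,a,i}\min\big\{2C_0w(x),\xi_i^{h,x,a}(V_{h+1}^\star)\big\}.$$

The last maximum ranges over stages completed before episode $k$, and is zero if there are none. These variables are adapted, nondecreasing and at most $Cw(x)$. Lemma 1 and (22) give the required $L^q$ bound.

**Underestimation.** Put $u_h^k=(Q_h^\star-Q_h^k)_+(x_h^k,a_h^k)$ and $u_{H+1}^k=0$. Greedy selection implies

$$A_h^\star(x_h^k,a_h^k)\le u_h^k+\phi_t(x_t),\qquad (V_h^\star-V_h^k)_+(x_h^k)\le u_h^k. \tag{23}$$

Fix $(h,x,a)$. Its initial estimate is used at most once, at a cost of at most $2C_0w(x)\le2C_0(\Lambda(x)+e(x))$.

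Let $\mathcal K_i$ be the episodes forming its stage $i$. Clipping is nondecreasing and 1-Lipschitz. Comparing the stored samples with the values of $V_{h+1}^\star$ and using (23), every visit in stage $i+1$ satisfies

$$u_h^k\le2\beta_i+\phi_t(x)+\frac1{n_i}\sum_{k'\in\mathcal K_i}u_{h+1}^{k'}. \tag{24}$$

By (5) and (15), $n_{i+1}\le4n_i$. For $i\ge0$, we have $\beta_i\le Ce(x)\le C\phi_t(x)$. For $i_0\le i<0$, the choice of $i_0$ gives $n_{i+1}\ge2$, so rounding in (5) costs at most a factor of two. Using $\sigma_x(B_i)\le2\sigma_x(B_{i+1})$,

$$\sum_{i=i_0}^{-1}n_{i+1}\beta_i\le C\Lambda(x)\sum_{i<0}|i|2^{i}\le C\Lambda(x).$$

Let $S_h=\sum_ku_h^k$. At step $h$, each episode belongs to exactly one stage of one tuple. Summing (24) therefore gives

$$S_h\le C\sum_x\Lambda(x)+C\sum_t\phi_t(x_t)+4S_{h+1}.$$

Iterating from $S_{H+1}=0$ and applying (2) and (23) proves Lemma 2. ∎

## D PROOF OF THE VISIT AND IN-REGION BOUNDS

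All processes in this appendix are stopped at $T$.

**A bound on climbs.** Put $r_0=(1+r)/2$ and

$$M_n=\sum_{t=\tau}^{\tau+n-1}\big(|x_{t+1}|-\mathbb E[|x_{t+1}|\mid\mathcal F_t]\big).$$

By (3), its increments have bounded conditional moments of order $r_0$. The von Bahr–Esseen (1965) inequality states that martingale differences $Z_l$ satisfy $\mathbb E|\sum_lZ_l|^{r_0}\le2\sum_l\mathbb E|Z_l|^{r_0}$ for $1\le r_0\le2$. Together with Doob's inequality, it gives

$$\mathbb P\Big(\max_{n\le N}M_n\ge v\,\Big|\,\mathcal F_\tau\Big)\le CNv^{-r_0}.$$

Apply this to the ranges $n\le u$ and $2^{i-1}u<n\le2^iu$ for $i\ge1$. The conditional probability that $M_n\ge u+\delta n/2$ for some $n$ is then at most $C\sum_{i\ge0}(2^iu)^{1-r_0}$.

By (4), $|x_t|-|x_\tau|\le M_{t-\tau}-\delta(t-\tau)$ for $t\in[\tau,\tau']$. Hence

$$\mathbb P\Big(\exists t\in[\tau,\tau']:\ |x_t|\ge|x_\tau|+u-\tfrac\delta2(t-\tau)\,\Big|\,\mathcal F_\tau\Big)\le Cu^{1-r_0}. \tag{25}$$

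**Visits before returning.** Choose $u_0$ so that the right side of (25) is at most $1/2$, and put $n_\ast=\lceil2(u_0+1)/\delta\rceil$. Apply (25) at a visit to $I_j$. The conditional probability of another visit at least $n_\ast$ steps later, and before $\tau'$, is at most $1/2$. Thus more than $ln_\ast$ visits occur with probability at most $2^{-l}$. This proves (11).

**Visits after returning.** Let $G$ be either $x\mapsto x$ or $x\mapsto g(x)-g(0)$. Both functions are nondecreasing, vanish at zero, and have Lipschitz constant at most $L=\max\{1,L_g\}$. Put

$$v=|G(j)|,\qquad k_\ast=\lceil3/(r_0-1)\rceil,\qquad \eta=\frac v{4k_\ast+4}.$$

Call a step *large* if it changes $G$ by more than $\eta$ in absolute value. We claim that the left side of (12) is at most

$$CT(1+v)^{-3}+C\,\mathbb E\big[\#\{\text{large steps from time }\tau'\text{ on}\}\mid\mathcal F_\tau\big]. \tag{26}$$

This is trivial for bounded $v$. For larger $v$, we have $|G|<2\eta$ on $[-b,b]$, while $G$ has constant sign and magnitude at least $v/2$ on $I_j$. By symmetry, assume that the sign is positive.

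Split the path after $\tau'$ into at most $T$ excursions between successive visits to $[-b,b]$. Within one excursion, let $\tau_i$ be the first time that $G\ge2i\eta$, for $1\le i\le k_\ast+1$.

If the excursion reaches $I_j$ without a large step, all these times occur and $G(x_{\tau_i})\le(2i+1)\eta$. Monotonicity and the Lipschitz bound then give

$$x_{\tau_i}>0,\qquad x_{\tau_{i+1}}\ge x_{\tau_i}+\eta/L\qquad(1\le i\le k_\ast).$$

By (25), each climb has probability at most $Cv^{1-r_0}$ given $\mathcal F_{\tau_i}$. Successive conditioning bounds their joint probability by $Cv^{-3}$.

The expected number of excursions reaching $I_j$ is therefore at most $CTv^{-3}$ plus the expected number of large steps. Applying (11) when each such excursion first enters $I_j$ proves (26).

Now use (3) in (26), once for each choice of $G$. This bounds the left side of (12) by $CT/\rho(j)$.

In particular, each state $x$ has at most $CT\langle x\rangle^{-r}$ conditionally expected visits from $\tau'$ on. Define the deterministic nonincreasing function

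$$\mu(v)=\sum_{x,a}\langle x\rangle^{-r}\,\mathbb P_{x,a}\Big(|\Delta|>\frac v{4k_\ast+4}\Big).$$

For $G(x)=x$, the expected number of large steps in (26) is at most $CT\mu(|j|)$. Hence (12) holds with

$$\nu_j=\min\big\{1/\rho(j),\ \langle j\rangle^{-3}+\mu(|j|)\big\}.$$

By (A1), $\sum_x\langle x\rangle^{-r}\le C$, and the cells with $2^l\le|j|<2^{l+1}$ contain at most $C2^l$ states. Under (A3), therefore,

$$\sum_jm_j\nu_j\langle j\rangle^{r-1}\le C+C\sum_{l\ge0}2^{lr}\mu(2^l)\le C+C\sum_{x,a}\langle x\rangle^{-r}\mathbb E_{x,a}|\Delta|^r\le C.$$

This proves Lemma 3. ∎

**Proof of Lemma 4.** Fix an in-region cell with $m_j\ge1$, and put $\Phi_t=\max_{x\in\mathcal X\cap I_j}\phi_t(x)$. Since $e$ varies by a bounded factor within a cell,

$$\mathbb E\Phi_T\le\Big(\sum_{x\in\mathcal X\cap I_j}\mathbb E\phi_T(x)^q\Big)^{1/q}\le Cm_j^{1/q}e(j).$$

Let $\tau_v$ be the first time that $\Phi_t>v$. It is a stopping time. By monotonicity of $\Phi_t$ and Lemma 3,

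$$\begin{aligned}\mathbb E\sum_t\Phi_t\mathbf 1\{x_t\in I_j\}&=\int_0^\infty\mathbb E\,\#\{t\in[\tau_v,T]:x_t\in I_j\}\,dv\\&\le C(1+T\nu_j)\int_0^\infty\mathbb P(\tau_v\le T)\,dv=C(1+T\nu_j)\,\mathbb E\Phi_T.\end{aligned}$$

Use $T\nu_j\ge1$ and sum over the in-region cells. ∎

## E PROOF OF THE OUT-OF-REGION BOUND

By (4) and optional stopping, the expected number of steps before the first visit to $[-b,b]$ is at most $1+\mathbb E|x_1|/\delta$. These steps contribute at most $C$, because $\phi_t\le Cw\le C$.

Consider an out-of-region cell with $m_j\ge1$. By (12) with $\tau=1$, by (15), and because $T\nu_j<1$, its later contribution is at most

$$CT\nu_j\max_{x\in\mathcal X\cap I_j}\big(\Lambda(x)+e(x)\big)\le C\sum_{x\in\mathcal X\cap I_j}\Lambda(x)+CT\nu_jm_j^{1/q}e(j).$$

Summation proves Lemma 5. ∎

## F PROOF OF THE REGRET UPPER BOUNDS

**Theorem 1(i) for $p=r$.** Summing over dyadic ranges with (A1) gives $\sum_x\Lambda(x)\le CU\log T$. By (15),

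$$e(j)\le C\min\{1,(\langle j\rangle/U)^{r-1}\}. \tag{27}$$

Thus (13) gives $\mathcal S\le CTU^{1-r}$. With $U=(T/\log T)^{1/r}$, both terms are $O(T^{1/r}(\log T)^{1-1/r})$, and (14) proves the claim.

**Proof of Lemma 6.** The cells with $\rho(j)\le R$ form an interval $J$. Its length is at most $CR^{1/r}$, and $g$ increases by at most $CR^{1/p}$ across it.

For $u>0$, let $J_u$ consist of the points of $J$ at distance at least $u$ from both endpoints. Fubini's theorem gives

$$\int_{J_u}\big(g(x+u)-g(x-u)\big)\,dx\le CuR^{1/p}.$$

If $d_x(z)<u$, then either $|x|<u$ or $g(x+u)-g(x-u)\ge z$. For $z\le R^{1/p}$, Markov's inequality therefore yields

$$\mathrm{Leb}\{x\in J:d_x(z)<u\}\le4u+CuR^{1/p}/z\le CuR^{1/p}/z.$$

Since $\Gamma_x(z)>v$ requires $v<z^{-p}$ and $d_x(z)<v^{-1/r}$,

$$\int_J\Gamma_x(z)\,dx\le\frac{CR^{1/p}}z\int_0^{z^{-p}}v^{-1/r}\,dv\le CR^{1/p}z^{-1-\vartheta}.$$

The same bound holds for $z>R^{1/p}$, because then $R^{1/r}z^{-p}\le R^{1/p}z^{-1-\vartheta}$. Finally, $\Gamma_j\le2^r\Gamma_x$ for $x\in I_j$. As $0<\vartheta<1$,

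$$\sum_{\rho(j)\le R}\sigma_j(B)\le CR^{1/p}\int_0^\infty\min\{z/B,1\}z^{-1-\vartheta}\,dz\le CR^{1/p}B^{-\vartheta}.\qquad∎$$

**Theorem 1(i) for $p>r$.** Write $\mathcal R=T^{1/(2r)+1/(2p)}$. Since $r/p<1<s$, dyadic summation gives $\sum_x\Lambda(x)\le C\Lambda_0U=C\mathcal R$.

For $\lambda\in\{2^l:l\in\mathbb Z\}$, put $R=\lambda\sqrt T$ and $\Sigma_\lambda=\{j:R/2<\rho(j)\le R\}$. This set is empty unless $R\ge1$. It satisfies $\sum_{j\in\Sigma_\lambda}m_j\le CR^{1/r}$, and each of its elements satisfies

$$\nu_j\le2/R,\qquad \Lambda(j)\ge T^{1/(2p)}\min\{\lambda^{-1/p},\lambda^{-s/r}\}.$$

For $\lambda\le1$, use $m_j^{1/q}\le m_j$ and $e(j)\le C\Lambda(j)^{1-p}$. The contribution of $\Sigma_\lambda$ to $\mathcal S$ is at most

$$C\frac TRR^{1/r}\big(T^{1/(2p)}\lambda^{-1/p}\big)^{1-p}=C\mathcal R\lambda^{1/r-1/p}. \tag{28}$$

For $\lambda>1$, the same estimate and Lemma 6 give, respectively,

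$$\frac TR\sum_{j\in\Sigma_\lambda}m_je(j)\le C\mathcal R\lambda^{1/r-1+s(p-1)/r}\le C\mathcal R\lambda,$$

$$\frac TR\sum_{j\in\Sigma_\lambda}e(j)\le C\frac TRR^{1/p}\big(T^{1/(2p)}\lambda^{-s/r}\big)^{-\vartheta}=C\mathcal R\lambda^{-\chi}.$$

Apply Hölder's inequality to $m_j^{1/q}e(j)=(m_je(j))^{1/q}e(j)^{1-1/q}$. The contribution of $\Sigma_\lambda$ is at most

$$C\mathcal R\lambda^{1/q-\chi(1-1/q)}=C\mathcal R\lambda^{-\chi/q}. \tag{29}$$

Both (28) and (29) sum geometrically. Hence $\mathcal S\le C\mathcal R$, and (14) completes the proof. ∎

**Upper bounds in Theorem 2.** Apart from (13), the arguments above use only (A1), (A2), (3), (4) and $\mathbb E|x_1|\le C$. In the setting of Theorem 2, these hold with $(r,p)$ replaced by $(\alpha,\max\{p,\alpha\})$ and with the original $b,\delta$. Run the algorithm with these exponents.

For $p>\alpha$, the preceding proof applies unchanged. For $p<\alpha$, take $U=T^{1/\alpha}$ in (8). Equation (27) and $\nu_j\le\langle j\rangle^{-\alpha}$ give

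$$\mathcal S\le CT\sum_jm_j\langle j\rangle^{-\alpha}\min\{1,(\langle j\rangle/U)^{\alpha-1}\}\le CTU^{1-\alpha}\log T.$$

Together with $\sum_x\Lambda(x)\le CU\log T$, this bounds (14) by $CT^{1/\alpha}\log T$. ∎

## G PROOF OF THE REGRET LOWER BOUNDS

**The kernels.** We use actions $0$ and $1$. Any further actions are copies of action $1$. Fix $\alpha\in[r,2]$. For $\theta\in\{0,1\}^U$, define $P_\theta$ as follows.

At state $0$, under every action,

$$\mathbb P(X'\ge u)=c_0u^{-\alpha}+\omega(u),\qquad u=1,2,\dots$$

At a state $x\ge1$, the law of $\Delta$ is the sum of four parts:

- mass $1/2$ at $0$;
- mass $c_0(u^{-\alpha}-(u+1)^{-\alpha})$ at each integer $u\ge1$;
- mass $\zeta_x=1/(16N_x)$ at $D_x$, present only if $x\le U$ and $a\ne\theta_x$;
- all remaining mass at $-1$.

The second part has total mass and first moment at most $1/16$. The same holds for the third, since $D_x\le N_x$. The mean increment is therefore at most $-1/4$ at every $x\ge1$. At $0$ it is at most $1/8$.

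**Proof of Lemma 7.** Fix $x\in\{1,\dots,U\}$ and all coordinates of $\theta$ except $\theta_x$. Let $P^{(x)}$ be the kernel in which the third part is absent at $x$ under both actions. Continue the learner arbitrarily after time $T$.

*The state is visited often.* Under $P^{(x)}$, the drift bound shows that the expected time to reach $0$ from $y$ is at most $4y$. Cycles between visits to $0$ thus have expected length at most $2$. With probability at least $3/4$, the first $\lfloor T/16\rfloor$ cycles take at most $T/2$ steps.

The initial jumps of these cycles are i.i.d., and each is at least $x$ with probability at least $\omega(x)$. The number of such jumps is binomial with mean at least $2N_x\ge16$. By Chebyshev's inequality, it is at least $N_x$ with probability at least $3/4$.

Every such cycle visits $x$, because downward steps have size one. With probability at least $1/2$, the $N_x$-th visit therefore occurs by time $T/2+1\le T-H$.

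After any visit, the state stays at $x$ for $H-1$ more steps with conditional probability $2^{-(H-1)}$. One of these $H$ consecutive visits then has step index $H-1$.

Let $Z_x$ count the visits with step index $H-1$ that occur by time $T$ and are among the first $2N_x$ visits to $x$. Apply the preceding observation to each of the first $N_x$ visits. Since $N_x\ge H$ and no visit is counted more than $H$ times,

$$\mathbb E^{(x)}Z_x\ge2^{-H}N_x/H. \tag{30}$$

*The actions are hard to distinguish.* The kernels $P_\theta$ and $P^{(x)}$ agree outside $x$. At $x$, only the probability of $\Delta=-1$ can be smaller under $P_\theta$. It is at least $7/16$ under $P^{(x)}$, so

$$P_\theta(y\mid x,a)\ge(1-3\zeta_x)P^{(x)}(y\mid x,a).$$

Since $(1-3\zeta_x)^{2N_x}\ge1/2$, any history with at most $2N_x$ transitions from $x$ is at least half as likely under $P_\theta$ as under $P^{(x)}$.

Each action counted by $Z_x$ is wrong for exactly one value of $\theta_x$. Apply the likelihood comparison to the history ending with that action. Averaged over $\theta_x$, the expected number of wrong actions at $(H-1,x)$ is at least $\mathbb E^{(x)}Z_x/4$.

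Because $V_H^\star=g$, each wrong action has gap $\zeta_x\big(g(x+D_x)-g(x-1)\big)$. Combine this with (30), sum over $x$, and average over $\theta$. All other gaps in (2) are nonnegative, so some $\theta$ satisfies the stated bound. ∎

**Checking the model conditions.** Condition (A1) and the initial moment bound are immediate. Each cost used below is increasing and 1-Lipschitz on $\mathcal X$. It then suffices to verify

$$\mathbb E_{x,a}|\Delta|^r\le C,\qquad \mathbb E_{x,a}|g(X')-g(x)|^p\le C. \tag{31}$$

Indeed, the first bound is (A3). It implies $|V_{h+1}^\star-(H-h)g|\le C$ by summing increments, so the second bound gives (A4). The derivative of $y^r$ on $[0,\infty)$ is $(r-1)$-Hölder with constant $r$, which gives

$$(x+\Delta)^r\le x^r+rx^{r-1}\Delta+|\Delta|^r.$$

Taking expectations proves (A5) with $\kappa=r/4$.

**Proof of Theorem 1(ii).** Fix $\alpha\in(r,2]$ and take

$$U=\lfloor T^{1/(2r)}\rfloor,\qquad g(x)=x^{\min\{1,r/p\}},\qquad \omega(u)=\begin{cases}c_0u^{-r}/\log T,&p\le r,\\ c_0U^{-r},&p>r,\end{cases}\quad(1\le u\le U).$$

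In both cases $N_x\ge C^{-1}\sqrt T/\log T$ for large $T$, so Lemma 7 applies.

We have $\sum_uu^{r-1}\omega(u)\le C$, $\zeta_xD_x^r\le C$ and $\alpha>r$. These give the first bound in (31). The second follows from $|g(X')-g(x)|^p\le|\Delta|^r$. Beyond $\max\{U,\max_xD_x\}$, only the common power-law component remains, so (10) holds there.

If $p\le r$, then $D_x\ge C^{-1}(T/\log T)^{1/r}/x$. Lemma 7 gives

$$\mathrm{Regret}(K)\ge C^{-1}(T/\log T)^{1/r}\sum_{x=1}^U\frac1x\ge C^{-1}T^{1/r}(\log T)^{1-1/r}.$$

If $p>r$, then $D_x\ge U/C$. By concavity, $g(x+D_x)-g(x)\ge g(U+U/C)-g(U)$, which is a constant multiple of $U^{r/p}$. Hence

$$\mathrm{Regret}(K)\ge C^{-1}U^{1+r/p}\ge C^{-1}T^{\frac1{2r}+\frac1{2p}}.\qquad∎$$

**Lower bounds in Theorem 2.** Apply Lemma 7 with $\alpha$ in place of $r$, with $U=\lfloor T^{1/(2\alpha)}\rfloor$, and with $\omega(u)=c_0u^{-\alpha}$ for $u\le U$. For large $T$, we have $N_x\ge\sqrt T/C$ and $D_x\ge C^{-1}T^{1/\alpha}/x$.

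Since $\zeta_xD_x^\alpha\le C$, both inequalities in (10) hold for all $u\ge1$ with fixed constants. The first bound in (31) follows because $r<\alpha$.

For $p<\alpha$, take $g(x)=x$. The second bound in (31) follows from (10). Summing the lower bounds on $D_x$ gives regret at least $C^{-1}T^{1/\alpha}\log T$.

For $p>\alpha$, take $g(x)=U^{\alpha/p}x/(x+U)$. Then

$$\mathbb E_{x,a}|g(X')-g(x)|^p\le U^\alpha\,\mathbb E_{x,a}\min\{|\Delta|/U,1\}^p\le CU^{\alpha-p}\int_0^Uu^{p-1-\alpha}\,du\le C.$$

For $x\le U$, we have $D_x\ge U/C$, so concavity gives $g(x+D_x)-g(x)\ge C^{-1}U^{\alpha/p}$. Lemma 7 yields regret at least $C^{-1}U^{1+\alpha/p}\ge C^{-1}T^{1/(2\alpha)+1/(2p)}$. ∎
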